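# How short can periodic terminal ingredients be? Tight bounds for token bucket networks and actuator scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rollout MPC with periodic terminal ingredients relies on a stabilizing base schedule and needs one terminal cost for each step of its period. Wildhagen and Allgöwer use the period $M$ suggested by the network, for which their design conditions can be infeasible. We determine the shortest feasible period in the worst case over stabilizable linear plants with at most $n$ states. For a token bucket with base period $M\ge2$, it is of order $M+\sqrt{nM\log M}$, regardless of the bucket size. For $M$ scheduled actuators, $2\le M\le n$, it is of order $M+\sqrt{n\log M}$. When $M\to\infty$ and the second term dominates, we also find the asymptotic constant. The same estimates hold for the least number of convex bodies forming a control invariant set. Hence, state-dependent terminal schedules and non-quadratic convex terminal costs cannot improve them. Two examples illustrate the results.

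## 1 Introduction

When control inputs travel over a shared network, the controller has to decide both what to send and when to send it. Rollout methods take these decisions by model predictive control (MPC). Their convergence guarantees rest on a periodic base schedule, from which terminal regions and costs are derived.

Wildhagen and Allgöwer [1] showed that periodically time-varying terminal ingredients allow any prediction horizon. They treat two Networked Control Systems (NCSs). In the first, a token bucket guarantees one transmission every $M$ steps. In the second, $M$ actuators share one channel. In both cases, $M$ terminal costs are computed from linear matrix inequalities (LMIs) whose feasibility is assumed. The LMIs can be infeasible for a controllable plant, because distinct eigenvalues may have the same $M$-th power. This is the pathological sampling of [2], related to the eigenvalue cycles of [3]. The later overview [4] excludes it by assuming that the downsampled plant is controllable. How long must the period be without such an assumption?

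For scheduled actuators and an invertible state matrix, Zhang and Hristu-Varsakelis [5] constructed periodic sequences that preserve reachability. Shorter ones were given in [6], and the best general bound we know is linear in the plant order $n$. Longo, Herrmann and Barber [7] showed that one update per actuator suffices if pathological rates are avoided. We know of no matching worst-case bounds for either setup. Lower bounds on the number of pieces of a Lyapunov function were proved in [8], for the different problem of stability under arbitrary switching.

In this paper, we show that the worst-case shortest period is of order
$$M+\sqrt{nM\log M}\quad\text{(token bucket, } M\ge2),\qquad M+\sqrt{n\log M}\quad\text{(actuators, } n\ge M\ge2).$$
Thus, a period $O(M)$ is available for all stabilizable plants exactly when $n=O(M/\log M)$ and $n=O(M^2/\log M)$, respectively. If $M\to\infty$ and the square root dominates, our upper and lower bounds agree up to a factor $1+o(1)$. The lower bounds extend to all terminal ingredients made of convex pieces with nonempty interior, by means of strongly unstable plants. Our hard plants are resonant and therefore not generic. However, at distance $\varepsilon$ from them, every short period forces terminal costs of order at least $\varepsilon^{-2}$.

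Section 2 reduces the question to counting roots of unity and solves the counting problem. Section 3 applies the solution to the two NCSs. Section 4 gives examples, and Section 5 concludes.

We write $\mathbb I$ for the integers and $\mathbb I_{[a,b]}=\mathbb I\cap[a,b]$. The group of $q$-th roots of unity is $\mu_q$, Euler's function is $\varphi$, and $p$ always denotes a prime. We write $f\ll g$ if $f\le Cg$ with an absolute constant $C$, $f\asymp g$ if $f\ll g\ll f$, and $f\sim g$ if $f/g\to1$. Logarithms are natural. A convex body is a compact convex set with nonempty interior.

## 2 Base schedules and periodic terminal ingredients

### 2.1 Setup

Both NCSs can be written as
$$z(k+1)=\mathcal Az(k)+\mathcal B_{\sigma(k)}v(k),\tag{1}$$
with state $z\in\mathbb R^{n_z}$, input $v$ and scheduling decision $\sigma$. The stage cost $\ell_\sigma(z,v)$ is a positive semidefinite quadratic form. In both setups, a summable cost implies $z(k)\to0$.

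**Definition 1.** A *base schedule* of period $q$ is a $q$-periodic sequence $(\sigma_j)_{j\in\mathbb I}$. It is *stabilizing* if some $q$-periodic feedback $v=K_jz$ makes (1) asymptotically stable.

The terminal costs $F_j(z)=z^\top P_jz$, with $q$-periodic $P_j>0$, have to satisfy
$$F_{j+1}\big((\mathcal A+\mathcal B_{\sigma_j}K_j)z\big)-F_j(z)\le-\ell_{\sigma_j}(z,K_jz)\quad\text{for all }z,j.\tag{2}$$
The LMIs of [1, Theorems 2 and 3] are Schur complement forms of (2) with $q=M$.

Condition (2) is solvable if and only if the schedule is stabilizing. Indeed, summing (2) gives a finite cost. Conversely, given stabilizing gains, let $F_j(z)$ be the closed-loop sum of $\ell+\|z\|^2$ from phase $j$ on. Then (2) holds with the additional margin $\|z\|^2$.

By the periodic Hautus test [9], a schedule fails to be stabilizing if and only if there are a complex row $w\ne0$ and a number $|\nu|\ge1$ with
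$$w\mathcal A^q=\nu w,\qquad w\mathcal A^{q-1-j}\mathcal B_{\sigma_j}=0\quad\text{for all }j\in\mathbb I_{[0,q-1]}.\tag{3}$$
Since $X^q-\nu$ has simple roots, such a row decomposes as $w=\sum_{\lambda^q=\nu}w_\lambda$ with $w_\lambda\mathcal A=\lambda w_\lambda$. The second condition in (3) then becomes
$$\sum_{\lambda^q=\nu}\lambda^{-1-j}\,w_\lambda\mathcal B_{\sigma_j}=0\quad\text{for all }j\in\mathbb I.\tag{4}$$

### 2.2 Finding a short period

For a finite set $\Sigma\subset\mathbb C\setminus\{0\}$, define
$$m_\Sigma(q)=\max_\nu\,|\{\lambda\in\Sigma:\lambda^q=\nu\}|.$$
This will be the number of transmissions needed to separate the terms in (4). We first show that sets of roots of unity are the worst case, for all $q$ at once. The proof is a standard compression argument, in the spirit of Rogers' theorem on unions of residue classes [10, Chapter V].

**Lemma 1.** There is a set $\Sigma^*$ of roots of unity with $|\Sigma^*|=|\Sigma|$ and $m_\Sigma(q)\le|\Sigma^*\cap\mu_q|$ for all $q\ge1$.

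*Proof.* Assume $\Sigma\neq\emptyset$, and call two elements equivalent if their ratio is a root of unity. Let $t$ be the number of classes and $e$ a common multiple of the orders of these ratios. Multiply each class by a constant so that the classes lie in distinct cosets of $\mu_e$ in $\Gamma=\mu_{te}$. This preserves $|\Sigma|$ and decreases no $m_\Sigma(q)$. We may therefore assume $\Sigma\subseteq\Gamma$.

Write $\Gamma=\prod_p\Gamma_p$ as the product of its Sylow subgroups. The subgroups of $\Gamma_p$ form a chain, so we can order $\Gamma_p$ such that each subgroup is an initial segment. To compress a set in direction $p$, fix all other coordinates and replace each resulting slice by the initial segment of equal size. Let $\Sigma^*$ be obtained by compressing once in every direction.

A fiber of $\lambda\mapsto\lambda^q$ in $\Gamma$ is a product $\prod_pC_p$, where $C_p$ is a coset of $H_p=\Gamma_p\cap\mu_q$. A slice of size $i$ has at most $\min\{i,|H_p|\}$ points in $C_p$. After compression, it has exactly that many points in $H_p$. Hence, compressing in direction $p$ and replacing $C_p$ by $H_p$ does not decrease the number of points in the product. After all steps, the product is $\Gamma\cap\mu_q$. ∎

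Next, we recall some facts from sieve theory [11, Chapter III.6]. A positive integer is *$y$-rough* if it has no prime factor $p\le y$. The number $\Phi(x,y)$ of $y$-rough integers up to $x$ satisfies, uniformly for $x\ge y\ge2$,
$$\Phi(x,y)=\frac{x\,\omega(\log x/\log y)-y}{\log y}+O\Big(\frac{x}{\log^2y}\Big).\tag{5}$$
Here, $\omega$ is Buchstab's function, the continuous solution of $t\omega(t)=1$ on $[1,2]$ and $(t\omega(t))'=\omega(t-1)$ for $t>2$. It takes values in $[1/2,1]$ and tends to $e^{-\gamma}$, where $\gamma$ is Euler's constant. In particular, it is uniformly continuous. Define
$$\Lambda(L,y)=\frac{\pi^2}{12}\,\omega\Big(\frac{\log L}{\log y}\Big)\frac{L^2}{\log y},\qquad
\Psi(s,y)=\sqrt{\frac{12\,s\log y}{\pi^2\,\omega\big(\max\{1,\frac{\log s}{2\log y}\}\big)}}.$$

These functions are asymptotically inverse to each other. Fix $\theta>0$ and put $L=\lfloor\theta\Psi(s,y)\rfloor$. If $y\to\infty$ and $s\log y/y^2\to\infty$, then $\log L/\log y=\log s/(2\log y)+o(1)$, and
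$$L/y\to\infty,\qquad\Lambda(L,y)\sim\theta^2s.\tag{6}$$

The following sum governs both our upper and our lower bounds. Its constant $\pi^2/12$ is familiar from the average of the largest prime factor [12].

**Lemma 2.** Let $G(L,y)=\sum r\lfloor L/r\rfloor$, summed over the $y$-rough $r\le L$. Then $G(L,y)\sim\Lambda(L,y)$ as $\min\{y,L/y\}\to\infty$.

*Proof.* By (5), for each fixed $t\in(0,1]$,
$$\Phi(tL,y)\sim t\,\omega(\log L/\log y)\,L/\log y.$$
Thus the numbers $r/L$ become equidistributed in $[0,1]$. The function $t\lfloor1/t\rfloor$ is bounded and Riemann integrable, with integral $\sum_{i\ge1}\int_0^{1/i}t\,dt=\pi^2/12$. ∎

**Lemma 3.** There is an absolute constant $h_0$ with the following property. Let $h\ge h_0$ be prime, let $0\le a_d\le h\varphi(d)$ for all $d\ge1$, and let $\sum_da_d\le s$. Then there is a $q\ge1$ with
$$h\nmid q,\qquad\sum_{d\mid q}a_d\le q,\tag{7}$$
and the least such $q$ satisfies $q\ll h+\sqrt{s\log h}$. If $h\to\infty$ and $s\log h/h^2\to\infty$, it satisfies $q\le(1+o(1))\Psi(s,h)$.

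*Proof.* Suppose that (7) fails for all $q\le L$, where $L\ge h$. For every $h$-rough $r\in(L/h,L]$, put $q_r=r\lfloor L/r\rfloor$. Since $\lfloor L/r\rfloor<h$, this factor is coprime to $r$, and $h\nmid q_r$.

Each divisor of $q_r$ is either a multiple of $r$ or a divisor of $q_r/p$ for some $p\mid r$. Moreover, $\sum_{d\mid q_r/p}a_d\le hq_r/p\le hL/p$. As (7) fails for $q_r$, we obtain
$$\sum_{d:\ r\mid d\mid q_r}a_d\ \ge\ q_r-hL\sum_{p\mid r}\frac1p.$$
The index sets on the left are disjoint for different $r$, because $r$ is the largest $h$-rough divisor of each such $d$. The omitted $r\le L/h$ contribute at most $L^2/h$ to $G(L,h)$. Summing over $r$ therefore gives
$$s\ge G(L,h)-\frac{L^2}h-hL\sum_{h<p\le L}\frac{\Phi(L/p,h)}p.\tag{8}$$

By (5), $\Phi(x,h)\ll1+x/\log h$ for all $x\ge1$. Chebyshev's bound on the number of primes, applied on dyadic intervals, yields
$$\sum_{h<p\le L}\frac1p\ll\frac{\log(2L/h)}{\log h},\qquad\sum_{p>h}\frac1{p^2}\ll\frac1{h\log h}.$$
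Hence the last term of (8) is
$$\ll\frac{L^2}{\log h}\Big(\frac hL\log\frac{2L}h+\frac1{\log h}\Big).$$
With Lemma 2, we conclude that $s\ge(1-o(1))\Lambda(L,h)$ as $\min\{h,L/h\}\to\infty$.

For a large enough $h_0$, this implies $s\ge L^2/(4\log h)$ whenever $h\ge h_0$ and $L\ge h_0h$, which proves the first claim. For the second, take $L=\lfloor\theta\Psi(s,h)\rfloor$ with any fixed $\theta>1$. Then (6) gives the contradiction $s\ge(\theta^2-o(1))s$. ∎

### 2.3 Blocking all short periods

We now construct spectra that match Lemma 3.

**Definition 2.** Let $M\ge2$ and $L\ge1$ be integers. A finite set $S$ of roots of unity is *$(L,M)$-blocking* if it is closed under conjugation and
$$|S\cap\mu_q|\ge\frac q{M-1}\quad\text{for all integers }q\in(L/2,L].$$

For instance, $\{1\}$ is $(M-1,M)$-blocking. The range $(L/2,L]$ will suffice because it contains a multiple of every period up to $L$.

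**Lemma 4.** For $L\ge M\ge2$, there is an $(L,M)$-blocking set with $|S|\ll L^2/(M\log M)$. As $\min\{M,L/M\}\to\infty$, it satisfies $|S|\le(1+o(1))\Lambda(L,M)/M$.

*Proof.* Let $D$ consist of the integers $d\in(L/M,L]$ that have no proper divisor larger than $L/M$. For $d\in D$, we have $\lfloor L/d\rfloor\le M-1$, so
$$s_d=\Big\lceil\frac{d\lfloor L/d\rfloor}{M-1}\Big\rceil\le d.$$
Choose $S_d\subseteq\mu_d$ of size $s_d$ and closed under conjugation. If $s_d<d$, take $\lfloor s_d/2\rfloor$ non-real conjugate pairs, together with $1$ if $s_d$ is odd. Put $S=\bigcup_{d\in D}S_d$.

If $q\in(L/2,L]$, then $q>L/M$, and the least divisor $d>L/M$ of $q$ belongs to $D$. Since $q\le d\lfloor L/d\rfloor$, we get $|S\cap\mu_q|\ge s_d\ge q/(M-1)$. So $S$ is blocking.

For bounded $M$, the estimate $|S|\le L^2$ suffices. Let $M\to\infty$ and $y=M/\log^2M$. If $d\in D$ and $p\mid d$, then $d/p\le L/M$, that is, $p\ge dM/L$. Hence every $d\in D$ above $L/\log^2M$ is $y$-rough, and
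$$|S|\le\frac{G(L,y)+L^2/\log^2M}{M-1}+\Phi(L,y)+\frac L{\log^2M}.$$
Uniformly in $L\ge M$, Lemma 2 gives $G(L,y)\sim\Lambda(L,y)\sim\Lambda(L,M)$. The last step holds because $\log y\sim\log M$ and $\omega$ is continuous, positive and has a positive limit. Finally, $\Phi(L,y)\ll L/\log M$ by (5). Thus
$$|S|\le\big(1+o(1)+O(M/L)\big)\,\Lambda(L,M)/M,$$
which proves both claims. ∎

For $\rho>1$ and a finite set $S$ of roots of unity closed under conjugation, let $(A_S,B_S)$ be the controllable single-input companion form of the real polynomial $\prod_{\zeta\in S}(X-\rho\zeta)$. This plant has $|S|$ states.

## 3 Application to Networked Control Systems

We now derive matching bounds for the two setups of [1], and then extend the lower bounds beyond the LMI design.

### 3.1 Control over a token bucket network

The plant state $x_p$, the held input $u_s$ and the bucket level $\beta$ evolve as
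$$u_s^+=(1-\sigma)u_s+\sigma u_c,\qquad x_p^+=Ax_p+Bu_s^+,\qquad\beta^+=\min\{\beta+g-\sigma c,\,b\}.$$
Here, $\sigma\in\{0,1\}$ indicates a transmission, and $b\ge c>g\ge1$ are integers. The base period is $M=\lceil c/g\rceil\ge2$. The stage cost is $x_p^\top Qx_p+(u_s^+)^\top Ru_s^+$ with $Q,R>0$.

With $z=(x_p,u_s)$ and $v=u_c-u_s$, we obtain (1) with
$$\mathcal A=\begin{bmatrix}A&B\\0&I\end{bmatrix},\qquad\mathcal B_0=0,\qquad\mathcal B_1=\begin{bmatrix}B\\I\end{bmatrix}.$$
If $(A,B)$ is stabilizable, so is $(\mathcal A,\mathcal B_1)$. To see this, let $w=(w_1,w_2)$ satisfy $w\mathcal A=\lambda w$ with $|\lambda|\ge1$ and $w\mathcal B_1=0$. Then $\lambda w_2=w_1B+w_2=0$. Hence $w_2=0$, $w_1B=0$ and $w_1A=\lambda w_1$, which forces $w_1=0$.

A base schedule is *admissible* if some $\beta(0)\in\mathbb I_{[0,b]}$ keeps the level nonnegative forever. This requires at most $qg/c$ transmissions per period. It is guaranteed if transmissions are at least $M$ steps apart.

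Let $T_{\rm tb}$ be the shortest period of an admissible stabilizing base schedule, maximized over all stabilizable plants with at most $n\ge1$ states and any number of inputs.

**Theorem 1.** For all $b\ge c>g\ge1$ and $n\ge1$,
$$T_{\rm tb}\asymp M+\sqrt{nM\log M}.$$
If $M\to\infty$ and $n\log M/M\to\infty$, then $T_{\rm tb}\sim\Psi(nM,M)$.

*Proof.* For the upper bounds, let $\Sigma$ be the set of eigenvalues of $\mathcal A$ with modulus at least one. Then $1\le|\Sigma|\le n+1$. Let $h$ be the least prime with $h\ge\max\{M,h_0\}$. Bertrand's postulate gives $h\asymp M$, and the prime number theorem gives $h\sim M$ as $M\to\infty$.

Let $a_d$ be $h$ times the number of elements of order $d$ in the set $\Sigma^*$ of Lemma 1. Lemma 3 with $s=h(n+1)$ provides a $q$ within the claimed bounds such that
$$h\nmid q,\qquad hm\le q,\qquad\text{where }m=m_\Sigma(q).$$
Transmit at the phases $0,h,\dots,(m-1)h$ of each period. All gaps, including the one between periods, are at least $h\ge M$. The schedule is thus admissible.

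Suppose that (3) holds. The sum in (4) has at most $m$ nonzero terms, and their values $\lambda^{-h}$ are distinct because $\gcd(h,q)=1$. At the transmission phases, (4) is therefore a Vandermonde system, which forces $w_\lambda\mathcal B_1=0$ for all $\lambda$. Stabilizability gives $w=0$, a contradiction.

For the lower bounds, take the plant $(A_S,B_S)$ for an $(L,M)$-blocking set $S$, and let $q\in(L/2,L]$. The real row space
$$W_q=\{w:w\mathcal A^q=\rho^qw\}$$
has dimension $|S\cap\mu_q|\ge q/(M-1)>qg/c$. Each transmission imposes one linear condition in (3). Hence, for every $q$-periodic schedule with at most $qg/c$ transmissions per period,
$$\text{(3) has a real solution }w\ne0\text{ with }\nu=\rho^q.\tag{9}$$
Every period up to $L$ divides such a $q$, so $T_{\rm tb}>L$ whenever $|S|\le n$.

The choice $S=\{1\}$ gives $T_{\rm tb}\ge M$. Next, let $L=\lfloor\theta\sqrt{nM\log M}\rfloor$ with a small absolute $\theta>0$. Either $L<M$, or Lemma 4 gives $|S|\le n$, and in both cases $T_{\rm tb}>L$. In the asymptotic regime, take $L=\lfloor\theta\Psi(nM,M)\rfloor$ with any fixed $\theta\in(0,1)$. Lemma 4 and (6) then give $|S|\le(\theta^2+o(1))n\le n$. ∎

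**Remark 1.** The schedule just constructed can be used in the MPC of [1], provided that the constraint set for $z$ contains the origin in its interior. Solve (2), and choose $\alpha>0$ such that all $\mathbb Z_j=\{z:F_j(z)\le\alpha\}$ satisfy the constraints. Put
$$\mathbb S_j=\big(\{0\}\times\mathbb I_{[0,b]}\big)\cup\big(\mathbb Z_j\times\mathbb I_{[\beta_j,b]}\big),\qquad\beta_j=\min\{(i_j-1)g,\,b\},$$
where $i_j\ge1$ is the time since the last transmission before phase $j$. At transmission phases, $i_j\ge M$ and hence $\beta_j\ge c-g$. The terminal controller follows the schedule if $\beta\ge\beta_j$ and stays idle otherwise. Then (2) gives Assumptions 2 and 3 of [1] with period $q$. Assumptions 1 and 4 are verified there independently of the schedule. So [1, Theorem 1] yields recursive feasibility and convergence from every initially feasible state.

**Remark 2.** Merely enlarging the spacing in the design of [1] can be much worse. Let $S=\{1\}\cup\{e^{\pm2\pi\mathrm i/p}:p\le L\}$. Then $\dim W_q\ge2$ for $2\le q\le L$, so one transmission per period does not stabilize $(A_S,B_S)$. Since $|S|\sim2L/\log L$, evenly spaced transmissions can require a period of $(1/2-o(1))\,n\log n$.

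### 3.2 Actuator scheduling

Now $B=[B_0\ \cdots\ B_{M-1}]$ is partitioned among $M$ actuators. At each step, actuator $\sigma\in\mathbb I_{[0,M-1]}$ receives an input and the others are set to zero. This is (1) with $z=x_p$, $\mathcal A=A$ and $\mathcal B_\sigma=B_\sigma$. The stage cost is $z^\top Qz+v^\top R_\sigma v$ with $Q,R_\sigma>0$, and every schedule is admissible.

Let $T_{\rm act}$ be the shortest period of a stabilizing base schedule, maximized over all stabilizable plants with at most $n$ states and $M$ actuators of arbitrary input dimensions.

**Theorem 2.** For all $n\ge M\ge2$,
$$T_{\rm act}\asymp M+\sqrt{n\log M}.$$
If $M\to\infty$ and $n\log M/M^2\to\infty$, then $T_{\rm act}\sim\Psi(n,M)$.

*Proof.* We assign the modes to one actuator after another, as in the classical multi-input canonical forms [13]. For $|\lambda|\ge1$ and $i\in\mathbb I_{[0,M]}$, let
$$E_\lambda^i=\{w:\ wA=\lambda w,\ wB_0=\dots=wB_{i-1}=0\}.$$
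These spaces decrease with $i$, and $E^M_\lambda=\{0\}$ by stabilizability. For $i<M$, put $\Sigma_i=\{\lambda:E_\lambda^{i+1}\ne E^i_\lambda\}$. Then $\sum_i|\Sigma_i|\le\sum_\lambda\dim E^0_\lambda\le n$.

Let $a_d$ be the number of elements of order $d$ in $\Sigma_i^*$, summed over $i$. We have
$$a_d\le M\varphi(d),\qquad\sum_da_d\le n,\qquad\sum_im_{\Sigma_i}(q)\le\sum_{d\mid q}a_d.\tag{10}$$
Choose $h$ as in the proof of Theorem 1. Lemma 3 with $s=n$ provides a $q$ within the claimed bounds such that $\sum_im_{\Sigma_i}(q)\le q$. Give actuator $i$ a block of $m_{\Sigma_i}(q)$ consecutive phases, and fill the remaining phases arbitrarily.

Suppose that (3) holds. We show by induction on $i$ that $w_\lambda\in E^i_\lambda$ for all $\lambda$, which is clear for $i=0$. If it holds for $i$, then $w_\lambda B_i=0$ for $\lambda\notin\Sigma_i$. On the block of actuator $i$, equation (4) is thus a Vandermonde system with at most $m_{\Sigma_i}(q)$ distinct nodes $\lambda^{-1}$. It forces $w_\lambda B_i=0$ for the remaining $\lambda$, so $w_\lambda\in E_\lambda^{i+1}$. At $i=M$, we obtain the contradiction $w=0$.

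For the lower bounds, let $S$ be $(L,M)$-blocking. Take $M$ decoupled copies of $(A_S,B_S)$, each with its own actuator. For $q\in(L/2,L]$, we have $\dim W_q=M|S\cap\mu_q|>q$, while (3) imposes only $q$ linear conditions on $W_q$. Hence (9) holds for every $q$-periodic schedule, and $T_{\rm act}>L$ whenever $M|S|\le n$. We conclude as in Theorem 1, with $S=\{1\}$, with $L=\lfloor\theta\sqrt{n\log M}\rfloor$ and with $L=\lfloor\theta\Psi(n,M)\rfloor$. ∎

**Remark 3.** If $M\to\infty$ and $\log n/\log M\to\infty$, the two theorems give
$$\frac{T_{\rm tb}}{\sqrt{nM\log M}},\quad\frac{T_{\rm act}}{\sqrt{n\log M}}\ \longrightarrow\ \frac{\sqrt{12e^\gamma}}\pi=1.47\ldots$$

**Remark 4.** Theorem 2 also holds for the preservation of reachability with invertible $A$, which is the question of [5, 6] for one channel. For the upper bounds, use all eigenvalues and the Hautus test for reachability. The plants in the lower bounds are already invertible and reachable.

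### 3.3 General terminal ingredients and nearby plants

Assumptions 2 and 3 of [1] allow more than the LMIs do. The terminal controller may be nonlinear and may choose $\sigma$ from the state, and the costs need not be quadratic. The next definition captures this freedom for convex ingredients.

**Definition 3.** For actuator scheduling, an *invariant family of size $J$* consists of convex bodies $C_1,\dots,C_J\subset\mathbb R^{n_z}$ such that every point of their union can be steered in one step into the union or to $z=0$. For the token bucket, each $C_j$ carries a nonempty set of levels $\mathcal L_j\subseteq\mathbb I_{[0,b]}$. The same is then required of $\bigcup_jC_j\times\mathcal L_j$, with $\beta^+\ge0$.

Consider terminal ingredients that satisfy the two assumptions of [1]. Suppose that the costs are convex and positive definite in $z$, and that the regions are closed convex neighborhoods of $z=0$, with levels attached as in Remark 1 for the token bucket. Their sublevel sets at a common positive value form an invariant family. The same is true for a time-invariant terminal cost that is the minimum of $J$ such functions.

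**Theorem 3.** In either setup, consider the plant built above from an $(L,M)$-blocking set, with $\rho>n_zML$. Every invariant family has size $J>L$. Consequently, the least size of an invariant family, maximized over stabilizable plants with at most $n$ states, satisfies the estimates of Theorem 1 or 2, respectively, under the same conditions on $n$ and $M$.

*Proof.* For a real row $w\neq0$, let $\operatorname{wid}(C,w)=\max_{z\in C}wz-\min_{z\in C}wz$. If $C'$ is a nonempty compact convex subset of a convex body $C$, then
$$\frac{\operatorname{wid}(C',w)}{\operatorname{wid}(C,w)}\ge\frac{\operatorname{vol}C'}{n_z\operatorname{vol}C}.\tag{11}$$
Indeed, let $\|w\|=1$. Over each section of $C$ orthogonal to $w$, the body contains two cones whose heights add up to $\operatorname{wid}(C,w)$. So each section has volume at most $n_z\operatorname{vol}C/\operatorname{wid}(C,w)$, and integrating over the sections of $C'$ gives (11).

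Suppose that $J\le L$, and define the compact convex sets
$$C_{j,\sigma,l}=\{z\in C_j:\ \mathcal Az\in C_l+\operatorname{im}\mathcal B_\sigma\}.$$
For the token bucket, put $\beta_j=\min\mathcal L_j$ and keep only the pairs $(\sigma,l)$ with $\min\{\beta_j+g-\sigma c,b\}\in\mathcal L_l$.

The matrix $\mathcal A$ is invertible, each $\mathcal B_\sigma$ has one column, and $n_z\ge2$. Hence the points that can be steered to $0$ in one step form a null set. By invariance, the at most $MJ$ sets $C_{j,\sigma,l}$ cover the rest of $C_j$. For each $j$, choose a pair $(\sigma(j),l(j))$ whose set has volume at least $\operatorname{vol}C_j/(MJ)$.

The map $j\mapsto l(j)$ has a cycle of length at most $L$. Repeat it to obtain $j_0,\dots,j_q=j_0$ with $q\in(L/2,L]$, and put $\sigma_t=\sigma(j_t)$. For the token bucket, $\beta_{j_{t+1}}\le\beta_{j_t}+g-\sigma_tc$. Summing over $t$ shows that this schedule has at most $qg/c$ transmissions per period. In both setups, (9) therefore supplies a row $w$.

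Let $w_t=w\mathcal A^{q-t}$, so that $w_{t+1}\mathcal B_{\sigma_t}=0$. For $z\in C_{j_t,\sigma_t,j_{t+1}}$, the number $w_tz=w_{t+1}\mathcal Az$ is then a value of $w_{t+1}$ on $C_{j_{t+1}}$. By (11),
$$\operatorname{wid}(C_{j_{t+1}},w_{t+1})\ge\frac{\operatorname{wid}(C_{j_t},w_t)}{n_zMJ}.$$
Since $w_q=w$ and $w_0=\rho^qw$, chaining these inequalities gives $\rho\le n_zMJ$, a contradiction.

The lower estimates now follow with the same choices of $S$ as before. For the upper estimates, the schedules from Theorems 1 and 2 yield invariant families of size $q$, namely the sublevel sets of the $F_j$ with the levels of Remark 1. ∎

A small perturbation of the plant can destroy the resonances and make a short period feasible. The last result shows that the terminal costs then become very large.

**Theorem 4.** In either setup, fix the network, the weights and a plant $(A,B)$ built above from an $(L,M)$-blocking set with any $\rho>1$. There are $C,\varepsilon_0>0$, depending on these data, such that the following holds for every plant $(\hat A,\hat B)$ with $\|[\hat A\ \hat B]-[A\ B]\|\le\varepsilon$, where $0<\varepsilon\le\varepsilon_0$.

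- For every admissible schedule of period at most $L$, every solution of (2) has $\|P_0\|\ge1/(C\varepsilon^2)$.
- For the schedule that the proof of Theorem 1 or 2 constructs for $(A,B)$, condition (2) has a solution with all $\|P_j\|\le C$.

*Proof.* For the first claim, regard the schedule as having a period $q\in(L/2,L]$. Take a unit row $w$ from (9) for the unperturbed plant, and run the perturbed closed loop from $z(0)=w^\top$. By (2), its stage costs satisfy $\sum_k\ell(k)\le\|P_0\|$, and $z(k)\to0$.

This trajectory obeys the unperturbed equation (1) with an additive error $e(k)$, where $\|e(k)\|^2\le C_1\varepsilon^2\ell(k)$. By (4), $w\mathcal A^{-1-k}\mathcal B_{\sigma_k}=0$ for all $k$. Hence
$$w\mathcal A^{-k}z(k)=1+\sum_{i<k}w\mathcal A^{-1-i}e(i).$$
The rows $w\mathcal A^{-k}$ decay like $\rho^{-k}$. Letting $k\to\infty$ and using the Cauchy–Schwarz inequality gives $1\le C_2\varepsilon\|P_0\|^{1/2}$. There are finitely many schedules, so $C_2$ can be chosen uniformly.

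For the second claim, take the solution of (2) for $(A,B)$ with margin $\|z\|^2$ from Section 2.1. By continuity, it remains a solution for all small $\varepsilon$. ∎

## 4 Examples

### 4.1 Token bucket network

We use the network from the example in [1], with $g=1$, $c=8$, $b=22$ and $M=8$. Consider the eight-state plant $(A_S,B_S)$ with $\rho=2$ and
$$S=\{1,\,-1,\,e^{\pm2\pi\mathrm i/3},\,e^{\pm2\pi\mathrm i/11},\,e^{\pm2\pi\mathrm i/13}\}.$$
Periods below $8$ allow no transmission, and the periods $8,\dots,15$ allow only one. Each of the latter is divisible by $2$, $3$, $11$ or $13$, so $\dim W_q\ge2$. None of them is stabilizing, and in particular the LMIs of [1] are infeasible.

For $q=16$, transmit at the phases $0$ and $7$, which is admissible from $\beta(0)=8$. The only two eigenvalues with equal $16$-th powers are $\pm2$. The odd gap separates them in (4), so the shortest period is $16$.

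### 4.2 Actuator scheduling

The example in [1] has $n=8$ states and $M=4$ actuators. At this size, $T_{\rm act}=6$.

For the lower bound, take four decoupled controllable single-input subsystems. One has the eigenvalues $2$, $-2$ and $2e^{\pm2\pi\mathrm i/5}$, and the other three are scalar with eigenvalue $2$. For $q=1,\dots,5$, the dimensions of $W_q$ are $4,5,4,5,6$. Each exceeds $q$, so no period below $6$ is stabilizing.

For the upper bound, suppose that neither period $5$ nor period $6$ works for some plant. The integers in (10) then satisfy $a_1+a_5\ge6$ and $a_1+a_2+a_3+a_6\ge7$. Since $a_1\le4$, we get $a_5\ge2$, so the plant has at least nine states.

## 5 Summary and Outlook

We determined, up to absolute constants, the worst-case period of the terminal ingredients in the two setups of [1]. For large $M$ and a dominant square-root term, we also found the asymptotic constant. A period chosen from the spectrum of the plant makes the LMI design feasible for every stabilizable linear plant. In the worst case, no design made of convex bodies improves on these bounds.

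Two questions remain open. The first is the exact constant when $M$ is fixed and $n\to\infty$. The second is how far the instability $\rho>n_zML$ in Theorem 3 can be reduced, given that Theorems 1, 2 and 4 need only $\rho>1$.
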